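\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\Luk}{\textsf{\L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{convention}{Convention}[section]

\begin{document}
\title{The cost of removing disjunction elimination, measured in symbols:\\
finite-valued versus infinite-valued \L{}ukasiewicz logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many symbols the disjunction elimination rule can save, and whether the answer depends on the number of truth values. The length of a derivation is the total length of its formulas, so open assumptions are not recopied at each step. For every fixed finite-valued \L{}ukasiewicz logic, classical logic included, we transform a derivation of length $m$ in natural deduction, or in a Frege system with nested disjunction elimination, into a Frege derivation of length $O(m\log^2m)$. This bound is optimal for derivations from premises. For proofs without premises we obtain the lower bound $\Omega(m\log m)$. In infinite-valued \L{}ukasiewicz logic and in product logic, the optimal bound for derivations from premises is $\Theta(m^2)$. The lower bounds hold for dag-like Frege derivations.
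\end{abstract}

\section{Introduction}

Natural deduction and Frege systems for classical logic are polynomially equivalent~\cite{CR}. A finer comparison has to distinguish the \textit{number of steps} in a derivation from its \textit{length}, that is, its number of symbols.

For steps, Bonet and Buss~\cite{BB} showed that nested applications of the deduction rule can be removed from an $n$-step proof at the cost of a factor $O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Kozhemiachenko~\cite{K} extended this to the finite-valued \L{}ukasiewicz logics $\Luk_k$. There the deduction rule is unsound for $k>2$, and its place is taken by \textit{disjunction elimination}:
\[\frac{\Gamma\vdash A\vee B\qquad\Gamma,A\vdash C\qquad\Gamma,B\vdash C}{\Gamma\vdash C}.\]

Both procedures attach the open assumptions to every line. This hardly affects the number of steps, but it can square the length, because a long assumption may govern many short lines. Bonet~\cite{Bonet} studied whether the quadratic bound for the classical deduction rule can be lowered. She obtained better bounds for tree-like derivations and for two families of tautologies, the permutation formulas and the transitive closure formulas. We know of no general subquadratic bound. For instance, the efficient deduction theorem in~\cite[Remark~A.18]{J} still multiplies the length of the assumptions by the number of lines. In the other direction, the standard quadratic lower bounds on the length of Frege proofs add up the lengths of the subformulas that a proof must take apart~\cite{Buss}. Natural deduction must take them apart too, so these bounds show no speed-up.

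The upper bounds in~\cite{K} have the same form for all finite $k$, and that paper asks whether they carry over to infinite-valued logics. This suggests a different question: \textit{how many symbols does disjunction elimination actually save, and does the saving depend on the number of truth values?}

Suppose that a natural deduction derivation, or a derivation with nested disjunction elimination, has length at most $m$. We count a variable as one symbol and do not recopy open assumptions. We prove the following bounds on the worst-case length of a shortest Frege derivation with the same premises and conclusion.
\begin{center}
\begin{tabular}{lll}
Logic&Premises&Worst-case Frege length\\\hline
$\Luk_k$, for fixed $2\leqslant k<\infty$&allowed&$\Theta(m\log^2m)$\\
$\Luk_k$, for fixed $2\leqslant k<\infty$&none&$\Omega(m\log m)$ and $O(m\log^2m)$\\
$\Luk_\infty$ and product logic&allowed&$\Theta(m^2)$
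\end{tabular}
\end{center}
The case $k=2$ gives a quasi-linear bound on length for the classical deduction theorem. The second row also shows that Corollaries~4.3 and~4.4 of~\cite{K} cannot be composed into an $O(m\alpha(m))$ simulation of natural deduction.

Section~\ref{systems} defines the logics and calculi. Section~\ref{main} contains the simulation for $\Luk_k$, and Section~\ref{speedup} the two lower bounds for $\Luk_k$. Section~\ref{infinite} treats the infinite-valued logics. Section~\ref{conclusion} lists what remains open.

\section{\L{}ukasiewicz logics: semantics and proof systems}\label{systems}

\begin{definition}
Formulas are built from variables with $\wedge,\vee,\supset,\neg$. The truth values of $\Luk_k$ are $0,\frac1{k-1},\dots,1$, and those of $\Luk_\infty$ form the interval $[0,1]$. Conjunction and disjunction are $\min$ and $\max$, and
\[v(\neg A)=1-v(A),\qquad v(A\supset B)=\min(1,1-v(A)+v(B)).\]
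\textit{Product logic} $\Pi$ has values in $[0,1]$, the same $\wedge$ and $\vee$, and a further connective for multiplication. In $\Pi$, $v(A\supset B)$ is $1$ if $v(A)\leqslant v(B)$ and $v(B)/v(A)$ otherwise, while $v(\neg A)$ is $1$ if $v(A)=0$ and $0$ otherwise.

For finite $\Gamma$, we write $\Gamma\vDash A$ if $A$ has value $1$ whenever all members of $\Gamma$ do.
\end{definition}

We put $\top=(p_0\supset p_0)$ and $\bot=\neg\top$ for a fixed variable $p_0$. In $\Luk_k$ we use the formula
\[\Delta A=\neg(A\supset(\dots\supset(A\supset\neg A)))\]
with $k-1$ occurrences of $A$, as in~\cite{K}. For $k=2$ it is $\neg\neg A$. Its value is $1$ if $v(A)=1$ and $0$ otherwise.

\begin{definition}
A \textit{Frege system} for one of these logics is a finite set of sound schematic rules in its language which derives $A$ from a finite set $\Gamma$ whenever $\Gamma\vDash A$. Axioms are rules without premises. A derivation is a sequence of formulas, and a line may be used any number of times. A \textit{proof} is a derivation from $\varnothing$.
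\end{definition}

Each of our logics has a Frege system consisting of axioms and modus ponens~\cite{Avron,Tuziak,Hajek}. The next definition uses any such system. It gives the nested calculi of~\cite{K} in their column notation.

\begin{definition}
A \textit{nested derivation} from $\Gamma$ is a column of formulas with nested boxes. A line is \textit{available} until a box containing it is closed. A column may be extended by a member of $\Gamma$, by an axiom, or by modus ponens from available lines. If $A\vee B$ is available, it may also be extended by
\[\begin{array}{l}
\left[\begin{array}{l}A\quad\text{(assumption)}\\\vdots\\C\end{array}\right.\\[1ex]
\left[\begin{array}{l}B\quad\text{(assumption)}\\\vdots\\C\end{array}\right.\\
C
\end{array}\]
where the boxes are filled according to the same rules. The conclusion is the last line, and it lies outside all boxes.
\end{definition}

\begin{definition}
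A \textit{natural deduction calculus} consists of disjunction elimination and finitely many sound schematic rules that discharge no assumptions, disjunction introduction among them. It must derive $A$ from a finite set $\Gamma$ whenever $\Gamma\vDash A$. Its derivations are trees.
\end{definition}

Tamminga's calculus for $\Luk_3$~\cite{Tamminga}, which is the one studied in~\cite{K}, is an example.

\begin{convention}
The length $|A|$ counts the variables, connectives and parentheses of $A$, each as one symbol. The length of a derivation is the sum of the lengths of the formulas at its lines or nodes. Implicit constants may depend on the logic and on the calculi. Logarithms are binary.
\end{convention}

If $A_1,\dots,A_r\vDash B$ is a fixed entailment, we can substitute into a fixed Frege derivation of it. Hence each instance has a derivation whose length is linear in the length of the instance. We call this a \textit{schematic step}. Each construction below uses only finitely many entailments in this way.

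\begin{lemma}\label{sharing}
The following hold in every natural deduction calculus.
\begin{enumerate}
\item Let $\mathcal D$ derive $A$, and let $\mathcal E$ derive $C$ using the assumption $A$ any number of times. They can be combined into a derivation of $C$ in which these uses are discharged, of length $|\mathcal D|+|\mathcal E|+O(|A|+|C|)$.
\item A schematic step can be applied to derivations of its premises at an additive cost linear in the length of the instance.
\item A derivation of length $m$ can be turned into a nested derivation of length $O(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), extend $\mathcal D$ to $A\vee C$ and eliminate this disjunction, using $\mathcal E$ and the one-node derivation $C$. For (2), substitute into a fixed derivation and apply (1) to each premise.

For (3), write out the immediate subderivations of each node one after another, putting the two cases of a disjunction elimination in boxes. Replace every other rule by a schematic step. A use of a discharged assumption $A$ becomes a repetition of an available line, obtained from $A\supset A$. Each node belongs to at most two inferences, so the total length is $O(m)$.
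\end{proof}

By part~(3), it suffices to prove upper bounds for nested derivations and lower bounds for natural deduction.

\section{Simulation of nested disjunction elimination in $\Luk_k$}\label{main}

\begin{theorem}\label{upper}
Fix a finite $k\geqslant2$ and a Frege system for $\Luk_k$. If $E$ has a nested derivation from $\Gamma$ with $m$ symbols and $n\geqslant2$ lines, then $E$ has a Frege derivation from $\Gamma$ of length $O(m\log^2n)$.
\end{theorem}

We turn the derivation into a tree of case distinctions and divide the tree recursively. Each piece is summarised by a formula that mentions only the assumptions used in that piece. One logarithm is the depth of the recursion. The other is the cost of merging the lists of assumptions of two pieces. The nested derivation is fixed until the end of the proof.

\subsection{Merging conjunctions}

Let $\mathcal L$ consist of $\top$, $\bot$, and the formulas $\Delta A$ and $\neg\Delta A$, where $A$ is a line or an immediate subformula of a line. Give the members of $\mathcal L$ distinct binary codes of a common length $h=O(\log n)$.

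We bracket a conjunction indexed by a subset of $\mathcal L$ according to these codes. Given such a family $X$ and a string $\sigma$, let $X_\sigma$ be the conjunction of the members whose index has a code extending $\sigma$, defined as follows. It is $\top$ if there are no such members. Otherwise, for $|\sigma|=h$ it is the member itself. For shorter $\sigma$ it is $X_{\sigma0}\wedge X_{\sigma1}$ if both parts have members, and the nonempty part if only one does. The conjunction of the whole family corresponds to the empty string.

A \textit{fact} is a pair $(G,F)\in\mathcal L^2$, read as $G\supset F$. We write
\[A^+=(\top,\Delta A),\quad A^-=(\top,\neg\Delta A),\quad A\triangleright B=(\Delta A,\Delta B),\quad\mathsf f=(\top,\bot).\]
For a set $S$ of facts, put
\[[S]=\bigwedge_G\Bigl(G\supset\bigwedge_{F:(G,F)\in S}F\Bigr),\qquad
w(S)=1+\sum_G\Bigl(|G|+\sum_{F:(G,F)\in S}|F|\Bigr),\]
where $G$ ranges over the first components of members of $S$. Thus a common antecedent is written once. The formula $[S]$ has length $O(w(S))$, and $w$ is monotone and subadditive.

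\begin{lemma}\label{merge}
If $S\subseteq S_1\cup S_2$, then $([S_1]\wedge[S_2])\supset[S]$ has a Frege proof of length $O(h(w(S_1)+w(S_2)))$.
\end{lemma}
\begin{proof}
Consider first three families $X,Y,Z$ whose members have total length $\ell$. Suppose that
\begin{equation}\label{prefix}
(X_\sigma\wedge Y_\sigma)\supset Z_\sigma
\end{equation}
has been proved for every full code $\sigma$ used by at least one family. We prove it for all prefixes of these codes, the longest first. Each of $X_\sigma,Y_\sigma,Z_\sigma$ is either the conjunction of its two parts, or equals one part while the other is $\top$. So \eqref{prefix} for $\sigma$ follows from the instances for $\sigma0$ and $\sigma1$ by a schematic step. (For an unused string the instance is $(\top\wedge\top)\supset\top$.) The prefixes of any one length cost $O(\ell)$ symbols together. We therefore reach the empty string with $O(h\ell)$ symbols.

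For each first component $G$ in $S_1\cup S_2$, apply this to the three inner conjunctions belonging to $G$. The initial instances are trivial: by the inclusion, $Z_\sigma$ is $\top$, $X_\sigma$ or $Y_\sigma$. From the result $(X\wedge Y)\supset Z$, a schematic step gives
\[((G\supset X)\wedge(G\supset Y))\supset(G\supset Z),\]
where we write $\top$ in place of $G\supset\top$ for a set in which $G$ is absent. These are the initial instances for a second application, now to the outer conjunctions.
\end{proof}

\subsection{Case trees}

The following trees are a weighted version of Prover's strategies in the game of Pudl\'ak and Buss~\cite{PB}.

\begin{definition}
A \textit{case tree} is a finite rooted tree with edges labelled by sets of facts. The facts \textit{known} at a node are $E^-$ and those on the path from the root to the node. Each inner node is of one of two kinds.
\begin{enumerate}
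\item A \textit{question} about $A$ has two outgoing edges, labelled $\{A^+\}$ and $\{A^-\}$. Its weight is $w(\{A^+\})+w(\{A^-\})$.
\item An \textit{inference} uses a set $U$ of known facts and has one outgoing edge, labelled $I$. It comes with a Frege derivation of $[U]\supset[I]$ from $\Gamma$. Its weight is $w(U)+w(I)$ plus the length of that derivation.
\end{enumerate}
Every leaf is the child of an inference with $I=\{\mathsf f\}$. The weight of a set of inner nodes is the sum of their weights.
\end{definition}

\begin{lemma}\label{tree}
There is a case tree with $O(n)$ nodes and weight $O(m)$.
\end{lemma}
\begin{proof}
For a line obtained by modus ponens, call the later of its two premises its \textit{trigger}. We read the column downwards while growing the tree. For every available line $F$ already processed, the following facts will be known:
\begin{itemize}
\item $F^+$;
\item $A\triangleright B$, if $F=A\supset B$;
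\item $B^+$, for every line $B$ whose trigger is $F$.
\end{itemize}

On reaching a line $F$, we first make $F^+$ known. For an axiom or a member of $\Gamma$, we add an inference with $U=\varnothing$. For a conclusion of modus ponens, $F^+$ is known already.

At an elimination of $A\vee B$ with conclusion $C$, we ask about $C$. Below $C^-$ we ask about $A$. Below $A^+$ we process the first box. Below $A^-$ we infer $B^+$ from $(A\vee B)^+$ and $A^-$, and process the second box. At the end of either box we infer $\mathsf f$ from $C^+$ and $C^-$ and end the branch. Below the answer $C^+$ we continue with the line $C$ that follows the boxes.

Once $F^+$ is known, we finish processing the line $F$ with at most three inferences.
\begin{enumerate}
\item If $F=A\supset B$, infer $A\triangleright B$ from $F^+$.
\item If $F=A\supset B$ is a trigger as a major premise, infer $B^+$ from $F^+$ and $A^+$.
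\item If $F$ is a trigger as a minor premise, let $B_1,\dots,B_r$ be the distinct conclusions concerned. Infer $I=\{B_1^+,\dots,B_r^+\}$ from $U=\{F^+,F\triangleright B_1,\dots,F\triangleright B_r\}$.
\end{enumerate}
The facts used in (2) and (3) are known. Indeed, the other premise precedes the trigger and is still available after it. After the last line we infer $\mathsf f$ from $E^+$ and $E^-$.

In (3), let $K$ be the conjunction of the $\Delta B_i$. Then $[U]$ is the conjunction of $\top\supset\Delta F$ and $\Delta F\supset K$, and $[I]$ is $\top\supset K$. So one schematic step suffices, and the weight is $O(|F|+\sum_i|B_i|)$. Since a line has at most one trigger, these weights add up to $O(m)$. Every other inference is also a schematic step. The remaining nodes weigh $O(|F|)$ for each line $F$ and $O(|A|+|B|+|C|)$ for each elimination, which again gives $O(m)$.
\end{proof}

\begin{lemma}\label{balance}
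A case tree with weight $W$ and $\ell\geqslant2$ inner nodes yields a Frege derivation of $E$ from $\Gamma$ of length $O(hW\log\ell)$.
\end{lemma}
\begin{proof}
Let $v$ be $u$ or a descendant of $u$. The \textit{piece} $\mathcal P(u,v)$ consists of the inner nodes in the subtree of $u$ that are not in the subtree of $v$. Let $I(u,v)$ be the union of the labels on the path from $u$ to $v$. Let $U(u,v)$ consist of the facts known at $u$ and used by an inference in the piece. Put
\[\Phi(u,v)\ =\ [U(u,v)]\supset[I(u,v)].\]
For both sets, $w$ is at most one plus the weight of the piece. If $u=v$, then $\Phi(u,v)$ is $\top\supset\top$. We need two operations.

\textit{Composition.} If $x$ lies on the path from $u$ to $v$, then
\[U(u,x)\subseteq U(u,v),\quad U(x,v)\subseteq U(u,v)\cup I(u,x),\quad I(u,v)=I(u,x)\cup I(x,v).\]
Three applications of Lemma~\ref{merge} and a schematic step derive $\Phi(u,v)$ from $\Phi(u,x)$ and $\Phi(x,v)$.

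\textit{One edge.} Let $x'$ be a child of $x$. If $x$ is an inference, a derivation of $\Phi(x,x')$ is given. Otherwise $x$ is a question about some $A$. Let $x''$ be its other child and $t$ any leaf below $x''$. Then
\[U(x'',t)\subseteq U(x,x')\cup I(x,x''),\qquad\mathsf f\in I(x'',t).\]
So $\Phi(x'',t)$ and Lemma~\ref{merge} give
\[([U(x,x')]\wedge[I(x,x'')])\supset\bot.\]
The formulas $[I(x,x')]$ and $[I(x,x'')]$ are $\top\supset\Delta A$ and $\top\supset\neg\Delta A$ in some order. One of them always has value $1$, so a schematic step gives $\Phi(x,x')$.

Either operation costs $O(h)$ times the weight of the resulting nonempty piece.

We now derive $\Phi(u,v)$ recursively. Suppose the piece has $s>0$ nodes. Let $x$ be the last node on the path from $u$ to $v$ with $|\mathcal P(u,x)|\leqslant s/2$, and let $x'$ be the next node. Then $|\mathcal P(x',v)|<s/2$. Derive $\Phi(u,x)$ and $\Phi(x',v)$ recursively. If $x$ is a question, also derive $\Phi(x'',t)$. Here we choose $t$ by following a \textit{heavy path}~\cite{ST} from $x''$, that is, by always moving to a child whose subtree has the most inner nodes. One edge operation and two compositions give $\Phi(u,v)$.

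The pieces in the recursive calls are disjoint. Each of them has at most $s/2$ nodes or was chosen along a heavy path. If $\mathcal P(u,v)$ was itself chosen along a heavy path, then the subtree of $x''$ also has at most $s/2$ inner nodes. Thus the number of nodes halves within every two levels of recursion. There are $O(\log\ell)$ levels, and by disjointness each costs $O(hW)$ symbols.

Finally, let $u$ be the root and $v$ a leaf. Then $U(u,v)\subseteq\{E^-\}$ and $\mathsf f\in I(u,v)$. Hence we obtain $\neg\Delta E\supset\bot$, which entails $E$.
\end{proof}

Lemmas~\ref{tree} and~\ref{balance} prove Theorem~\ref{upper}.

\begin{corollary}\label{deduction}
Fix a finite $k\geqslant2$.
\begin{enumerate}
\item A natural deduction derivation of length $m$ in $\Luk_k$ can be turned into a Frege derivation of length $O(m\log^2m)$.
\item If $B$ is derived from $A$ in $\Luk_k$ by axioms and modus ponens with $m\geqslant|A|$ symbols, then $\Delta A\supset B$ has a Frege proof of length $O(m\log^2m)$.
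\item A classical nested deduction Frege proof~\cite{BB}, written as a column of total length $m$, can be turned into a Frege proof of length $O(m\log^2m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from Lemma~\ref{sharing}(3). For the others, proceed as in~\cite[Theorem~3.6]{K}. Given a box leading from $A$ to $B$, first prove $A\vee\neg\Delta A$. Extend the box to $\Delta A\supset B$, and derive the same formula from $\neg\Delta A$ in a second box. This adds $O(|A|+|B|)$ symbols. For $k=2$, one more schematic step gives $A\supset B$. Now apply Theorem~\ref{upper}.
\end{proof}

\section{Speed-up of natural deduction in $\Luk_k$}\label{speedup}

In this section we fix a finite $k\geqslant2$, a natural deduction calculus and a Frege system for $\Luk_k$. The number $N$ is a sufficiently large power of $4$. A \textit{balanced} conjunction is bracketed as a complete binary tree.

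\begin{lemma}\label{unpack}
Let $P$ be a balanced conjunction of $N$ distinct variables. Suppose $C$ has a natural deduction derivation of length $\ell$ from these variables and a set $\Sigma$. Then it has one of length $\ell+O(N\log N+|C|)$ from $P$ and $\Sigma$.
\end{lemma}
\begin{proof}
Add the assumption $\neg\Delta C$ and infer $\bot$. Go through the proper subformulas $A$ of $P$ in order of increasing length. Derive $A$ from its parent in $P$, taken as an assumption, and discharge $A$ by Lemma~\ref{sharing}(1). The conclusion is $\bot$ throughout, so each operation has cost linear in the length of the parent. The total is $O(N\log N)$. Finally, infer $C$ from $\bot$ and eliminate the valid disjunction $C\vee\neg\Delta C$.
\end{proof}

\subsection{The graph of a Frege derivation}

Fix a Frege derivation $\pi$ and a power of two $b$ with $N^{1/4}\leqslant b\leqslant N^{1/2}$. Call a formula \textit{short} if its length is less than $b$, and \textit{long} otherwise. Let $\lambda_b$ be the number of long lines. The powers of two not exceeding $\ell$ add up to less than $2\ell$. Therefore
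\begin{equation}\label{scales}
|\pi|\geqslant\frac12\sum_b b\lambda_b,
\end{equation}
where the sum has $\Omega(\log N)$ terms. We will bound each term separately.

Suppose a long line is inferred by a rule under a substitution $\theta$. For each compound subformula $X$ of a premise or the conclusion of that rule, call $\theta X$ \textit{active}. This is the notion used in~\cite{Buss}, restricted to long lines. There are at most $c\lambda_b$ active formulas, where $c\geqslant1$ depends only on the Frege system.

Let $\mathcal G_b$ be the undirected graph on all short formulas in which each short active formula is joined to its immediate subformulas. It has at most $2c\lambda_b$ edges. The next lemma allows us to evaluate different parts of $\pi$ under different valuations.

\begin{lemma}\label{glue}
Assign a $\{0,1\}$-valuation $v_A$ to each short formula $A$, so that adjacent formulas of $\mathcal G_b$ receive valuations agreeing on their common variables. Put $f(A)=v_A(A)$ for short $A$, and extend $f$ to long formulas by the classical truth tables. If $f$ is $1$ on all short lines and all long premises of $\pi$, then it is $1$ on all lines.
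\end{lemma}
\begin{proof}
The function $f$ respects the truth table of the main connective of every active formula. For long formulas this holds by definition. For short ones it follows from the agreement of valuations.

Suppose a long line is inferred by a rule under $\theta$. By induction on subformulas, the valuation $p\mapsto f(\theta p)$ gives each formula $X$ of the rule the value $f(\theta X)$. A rule sound for $\Luk_k$ is sound for $\{0,1\}$-valuations. The lemma follows by induction along $\pi$.
\end{proof}

Both applications involve two balanced conjunctions $P,Q$ of $N$ variables each. A conjunction of $s$ variables has length $4s-3$. So the maximal short subformulas of $P$ and $Q$, which we call \textit{blocks}, have $b/4$ variables each.

Delete the isolated vertices of $\mathcal G_b$ other than blocks. Replace each vertex of degree $e\geqslant1$ by a path of $e$ copies, each receiving one of its edges. The resulting graph $\mathcal H_b$ has maximum degree at most $3$, and its number $M$ of vertices satisfies
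\begin{equation}\label{vertices}
bM\leqslant4c\,b\lambda_b+8N.
\end{equation}
A vertex \textit{carries} the variables of its formula, and there are fewer than $b$ of these. A connected set of remaining formulas stays connected when we replace it by the set of all their copies.

\subsection{Proofs without premises}

We use a permutation formula, as in~\cite{Bonet}. The argument is modelled on the lower bounds for transposing a matrix in external memory~\cite{AV}, with $b$ in the role of the block size.

\begin{theorem}\label{theorems}
Arrange $N$ variables in a square matrix. Let $P$ and $Q$ be their balanced conjunctions, taken row by row and column by column respectively. Then $\Delta P\supset Q$ has a natural deduction proof of length $O(N\log N)$, while its Frege proofs have length $\Omega(N\log^2N)$.
\end{theorem}
\begin{proof}
The formula $Q$ is derivable from its variables with $O(N\log N)$ symbols. By Lemma~\ref{unpack}, it is derivable from $P$ within the same bound. Eliminating $P\vee\neg\Delta P$ gives the required natural deduction proof.

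Now take a Frege proof and fix $b$. We claim that, for each variable $x$ of the matrix, its block in $P$ is joined to its block in $Q$ by a path of formulas containing $x$. Otherwise, let $K$ be the set of formulas reachable by such paths from its block in $Q$. Put $v_A(x)=0$ for $A\in K$, and let all other values be $1$. Adjacent formulas receive valuations agreeing on their common variables. All short lines are tautologies, so Lemma~\ref{glue} applies. But $f(P)=1$ and $f(Q)=0$, whence $f(\Delta P\supset Q)=0$, a contradiction.

Choose one copy of each block in $\mathcal H_b$. The $s=b/4$ variables of a block of $P$ lie in one row, and hence in $s$ different blocks of $Q$. Put $\rho=\lfloor\log(s/6)\rfloor$. At most $3\cdot2^\rho\leqslant s/2$ vertices lie within distance $\rho$ of a given vertex. By the claim, at least half of the variables of each block of $P$ are therefore carried by more than $\rho$ vertices. Thus $bM\geqslant N\rho/2$.

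Since $\rho=\Omega(\log N)$, inequality~\eqref{vertices} gives $b\lambda_b=\Omega(N\log N)$. It remains to apply~\eqref{scales}.
\end{proof}

Thus natural deduction proofs of length at most $m$ may require Frege length $\Omega(m\log m)$. In particular, Corollaries~4.3 and~4.4 of~\cite{K}, which together would give $O(m\alpha(m))$ for Tamminga's calculus, cannot both hold for a single measure of length. The former counts the open assumptions at every line of a nested proof. The translation behind the latter is linear when they are not counted. The bounds on steps in~\cite{K} are unaffected.

\subsection{Derivations from premises}

In Theorem~\ref{theorems}, natural deduction spends $N\log N$ symbols on taking $P$ apart and then uses each variable once. With premises, it can use each variable about $\log N$ times at the same cost. We replace the permutation by a sparse matrix and count, as Bender et al.~\cite{Bender} do for matrix--vector multiplication in external memory.

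\begin{theorem}\label{premises}
There are entailments in $\Luk_k$ that have natural deduction derivations of length $O(N\log N)$ and require Frege derivations of length $\Omega(N\log^3N)$.
\end{theorem}
\begin{proof}
Put $d=\log N$. For a map $g\colon\{1,\dots,N\}\times\{1,\dots,d\}\to\{1,\dots,N\}$, let $\Sigma_g$ consist of
\[q_{j,0}\qquad\text{and}\qquad p_{g(j,t)}\supset(q_{j,t-1}\supset q_{j,t})\qquad(1\leqslant j\leqslant N,\ 1\leqslant t\leqslant d).\]
Let $P$ and $Q$ be the balanced conjunctions of $p_1,\dots,p_N$ and of $q_{1,d},\dots,q_{N,d}$, and let $Y=y_1\vee\dots\vee y_N$. The entailment is
\begin{equation}\label{hard}
\Sigma_g,\ Y\vee P\ \vDash\ Y\vee Q.
\end{equation}
From $\Sigma_g$ and the $p_i$, natural deduction derives each $q_{j,d}$ with $O(d)$ symbols, and then $Q$ with $O(Nd)$ symbols. Lemma~\ref{unpack} and an elimination of $Y\vee P$ give a derivation of~\eqref{hard} of length $O(Nd)$.

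\textit{Connections forced by a Frege derivation.} Take a Frege derivation of~\eqref{hard} and fix $b$. Every short line omits some $y_i$, and setting this variable to $1$ satisfies $Y\vee P$. Hence every short line follows from $\Sigma_g$ alone.

Let $K_i$ be the set of formulas reachable in $\mathcal G_b$ from the block containing $p_i$ along paths of formulas containing $p_i$. Let $R_j$ be the set reachable from the block containing $q_{j,d}$ along paths of formulas containing at least one of $q_{j,0},\dots,q_{j,d}$. We claim that
\begin{equation}\label{meet}
K_{g(j,t)}\cap R_j\neq\varnothing\qquad\text{for all }j,t.
\end{equation}
Suppose this fails for some $j,t$, and put $i=g(j,t)$. Define $v_A$ as follows:
\begin{itemize}
\item $p_i$ is true exactly when $A\in K_i$;
\item $q_{j,t},\dots,q_{j,d}$ are false exactly when $A\in R_j$;
\item $y_1,\dots,y_N$ are false, and all remaining variables are true.
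\end{itemize}
By the definitions of $K_i$ and $R_j$, adjacent formulas receive valuations agreeing on their common variables. Each $v_A$ satisfies $\Sigma_g$. Indeed, the only premise that could fail is $p_i\supset(q_{j,t-1}\supset q_{j,t})$, and its failure would require $A\in K_i\cap R_j$. So $f$ is $1$ on all short lines. Moreover, $f(P)=1$ and $f(Y)=f(Q)=0$. Thus $f$ is $1$ on the only long premise, $Y\vee P$, and $0$ on the conclusion. This contradicts Lemma~\ref{glue} and proves~\eqref{meet}.

\textit{Counting.} Let $\varepsilon>0$ be a constant to be chosen. Call $g$ \textit{easy at $b$} if some Frege derivation of~\eqref{hard} has $b\lambda_b\leqslant\varepsilon Nd^2$. Put $J=5c\varepsilon Nd^2$. For such a derivation and large $N$, inequality~\eqref{vertices} gives $bM\leqslant J$. Add isolated vertices to $\mathcal H_b$ so that $M=\lfloor J/b\rfloor$, and number its vertices.

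Replace the $K_i$ and $R_j$ by their sets of copies in $\mathcal H_b$. These $2N$ sets are connected and nonempty. A vertex belongs to fewer than $b$ of them, since each membership is witnessed by a different variable that it carries. Their sizes therefore add up to at most $J$. Call the graph together with these sets a \textit{layout}.

There are at most $(M+1)^{3M}$ choices for the graph. A connected set of $s$ vertices is determined by a starting vertex and a walk of length $2(s-1)$ around a spanning tree. So all the sets are determined by $2N$ starting vertices and a word of length at most $2J$ over four letters, namely three directions and a separator. Since $b\geqslant N^{1/4}$ and $\log M=O(d)$, both $M\log(M+1)$ and $N\log M$ are $o(J)$. For large $N$ there are thus at most $2^{5J}$ layouts.

Given a layout, \eqref{meet} leaves at most $b|R_j|$ possibilities for each $g(j,t)$. By the inequality of arithmetic and geometric means, the number of compatible maps is at most
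\[\prod_{j=1}^N(b|R_j|)^d\leqslant(bJ/N)^{Nd}\leqslant\bigl(5c\varepsilon d^2\sqrt N\bigr)^{Nd}\leqslant2^{2Nd^2/3}\]
for large $N$. Choose $\varepsilon=1/(150c)$, so that $5J=Nd^2/6$. Then at most $d\cdot2^{5Nd^2/6}$ maps are easy at some $b$. There are $N^{Nd}=2^{Nd^2}$ maps altogether, so some $g$ is easy at no $b$. For this $g$, inequality~\eqref{scales} shows that every Frege derivation has length $\Omega(Nd^3)$.
\end{proof}

Taking $N$ of order $m/\log m$, we obtain the following.

\begin{corollary}\label{tight}
For fixed finite $k\geqslant2$, the worst-case Frege length of entailments with natural deduction derivations of length at most $m$ is $\Theta(m\log^2m)$. The same holds for nested derivations.
\end{corollary}

\section{Infinite-valued \L{}ukasiewicz logic and product logic}\label{infinite}

Theorem~\ref{upper} depends on the formula $\Delta A$, which has no counterpart in $\Luk_\infty$ or $\Pi$. We now show that the theorem itself fails there. Fix either logic, together with a Frege system and a natural deduction calculus for it.

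\begin{theorem}\label{quadratic}
Let $Y=y_1\vee\dots\vee y_N$. The entailment
\[\{z_j\supset(z_j\supset z_{j+1}):0\leqslant j<N\},\ Y\vee z_0\ \vDash\ Y\vee z_N\]
has a natural deduction derivation of length $O(N)$, and a nested derivation of length $O(N)$ with a single disjunction elimination. Its Frege derivations have length $\Omega(N^2)$.
\end{theorem}
\begin{proof}
Eliminate $Y\vee z_0$. The case $Y$ is immediate. In the case $z_0$, derive $z_1,\dots,z_N$ in turn, each at constant cost. In natural deduction this uses Lemma~\ref{sharing}(2).

For the lower bound, define the \textit{defect} of $A$ under $v$ by $\delta(A)=1-v(A)$ in $\Luk_\infty$ and by $\delta(A)=-\log v(A)\in[0,\infty]$ in $\Pi$. We use the local deduction theorem for these logics~\cite{Hajek}: if $A\vDash B$, then $A\supset(\dots\supset(A\supset B))$ is valid for some number $e\geqslant1$ of copies of $A$. In both logics this means that $\delta(B)\leqslant e\,\delta(A)$ under every valuation. Apply it to the conjunction of the premises of each Frege rule. We obtain a constant $e\geqslant2$ such that the defect of a conclusion is at most $e$ times the largest defect of its premises. Axioms have defect $0$.

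Choose $v$ with $v(y_i)=0$ and $\delta(z_j)=2^{j-N}$. The implications among the premises have defect $0$. The premise $Y\vee z_0$ has defect $2^{-N}$, and the conclusion has defect $1$. Trace a Frege derivation backwards from its conclusion, always moving to a premise of largest defect. The defects stay positive, so the path ends at $Y\vee z_0$. It therefore contains at least $N/\log e$ lines, all of positive defect.

Every line of positive defect contains all of $y_1,\dots,y_N$. Indeed, if it omitted $y_i$, changing $v(y_i)$ to $1$ would make all the premises true and leave the value of the line below $1$. This contradicts soundness. Hence the length is at least $N^2/\log e$.
\end{proof}

For the matching upper bound we keep the untreated cases as side disjuncts, which is the usual way of justifying proof by cases (see~\cite{CN}). We store the available lines in a Huffman tree~\cite{Huffman}, so that retrieving a line costs no logarithmic factor.

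\begin{theorem}\label{infiniteupper}
In $\Luk_\infty$ and in $\Pi$, a nested derivation with $m$ symbols and $n$ lines can be turned into a Frege derivation of length $O(mn)$ with the same premises and conclusion.
\end{theorem}
\begin{proof}
Let the lines be $F_1,\dots,F_n$. Start with leaves of weights $|F_1|,\dots,|F_n|$ and repeatedly join two lightest trees, adding their weights. When a node is joined to its sibling, all other trees weigh at least as much as that node. Hence its grandparent, if any, weighs at least twice as much. The weights along any path from a leaf to the root thus add up to at most $4m$.

For a set $S$ of line numbers, let $G_S$ be the conjunction shaped like this tree, with $F_t$ at leaf $t$ if $t\in S$ and $\top$ there otherwise. The formulas
\begin{equation}\label{memory}
G_S\supset F_t\quad(t\in S)\qquad\text{and}\qquad(G_S\wedge F_t)\supset G_{S\cup\{t\}}
\end{equation}
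have proofs of length $O(m)$. To obtain them, work from leaf $t$ to the root. Each node on the way needs one schematic step, of length linear in its weight.

Assign a \textit{side formula} to each position in the column. Outside all boxes it is $\bot$. Suppose $A\vee B$ is eliminated, with conclusion $C$, at a position with side formula $D$. Then the first box has side formula $D\vee B$, and the second has $D\vee C$. The disjuncts added along a chain of boxes come from distinct lines, so every side formula has length $O(m)$.

At each position we derive $D\vee G_S$, where $D$ is the side formula and $S$ is the set of available lines. The initial formula $\bot\vee G_\varnothing$ has a proof of length $O(mn)$. By~\eqref{memory}, we can retrieve $D\vee F_t$ for $t\in S$, and we can add a new line $t$ to $S$ once we have $D\vee F_t$. These are schematic steps, since a disjunction has value $1$ exactly when one of its disjuncts does. This deals with axioms, premises and modus ponens.

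At a disjunction elimination, retrieve $D\vee(A\vee B)$. Derive $(D\vee B)\vee A$ and $(D\vee B)\vee G_S$, and process the first box. It yields $(D\vee B)\vee C$, and hence $(D\vee C)\vee B$. Together with $(D\vee C)\vee G_S$, this starts the second box. That box yields $(D\vee C)\vee C$, and hence $D\vee C$.

Each line costs $O(m)$ symbols. At the end we retrieve $\bot\vee F_n$ and infer $F_n$.
\end{proof}

\begin{corollary}\label{infinitetight}
In $\Luk_\infty$ and in $\Pi$, the worst-case Frege length of entailments with natural deduction derivations of length at most $m$ is $\Theta(m^2)$. The same holds for nested derivations.
\end{corollary}

\section{Conclusion and future work}\label{conclusion}

For derivations from premises, the number of truth values does affect what nested disjunction elimination can save. Removing the rule multiplies the length by $\Theta(\log^2m)$ in the worst case in each fixed finite-valued \L{}ukasiewicz logic (Corollary~\ref{tight}), and by $\Theta(m)$ in $\Luk_\infty$ and $\Pi$ (Corollary~\ref{infinitetight}). In the finite-valued case, a factor $\Omega(\log m)$ is unavoidable even without premises (Theorem~\ref{theorems}).

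We have not settled the following questions.
\begin{enumerate}
\item For proofs without premises in $\Luk_k$, where between $m\log m$ and $m\log^2m$ is the optimal bound?
\item Theorem~\ref{quadratic} uses a premise that is almost true. Is there a speed-up in length by a factor $m^\varepsilon$, for some $\varepsilon>0$, on valid formulas of $\Luk_\infty$ or $\Pi$?
\item For the standard axiomatisations of $\Luk_k$, how does the optimal bound depend on $k$ when $k$ grows with $m$?
\end{enumerate}

\end{document}
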